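# How many responses count? The detection threshold for weak hot spots under unknown dependence

Claude

*Autonomous unpublished manuscript*

**Summary**

Hierarchical models for parallel regressions find 'hot spots', predictors associated with many responses, by pooling evidence that is too weak to be seen in any one response. They usually treat the responses as conditionally independent. This paper determines how much can be pooled when the dependence between responses is unknown and unrestricted.

We consider $n$ subjects and $q$ responses, with $q$ at most polynomial in $n$. The errors have a known bound on their scale. The effects of the predictor are i.i.d., independent of the errors, and polynomially smaller than $n^{-1/2}$. Either the predictor has independent standardised sub-Gaussian entries and the errors are otherwise arbitrary, or the predictor is fixed and the errors are Gaussian with unknown covariance.

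Let $\kappa_d$ be the $d^{th}$ cumulant of the effects. We prove that, up to arbitrarily small powers of $n$, worst-case detection is possible exactly when
$$\kappa_d^2\,n^d\min(q,n^{d-1})$$
is large for some $d$ in a bounded range. Thus at most $n^{d-1}$ responses count at order $d$. For symmetric spike and slab effects with a polynomially small inclusion probability, the detection boundary is a staircase with infinitely many plateaus, along which the detectable effect size approaches $n^{-1}$. The optimal test has a polynomial time version when $q\le n^2$ and the effects are symmetric.

*Keywords and Phrases:* Borrowing of strength, confounding, cumulants, detection boundary, eQTL, hot spots.

## 1. INTRODUCTION

An eQTL study measures thousands of transcripts on comparatively few subjects. A regulatory locus may move many transcripts, each by an amount well below its standard error. Richardson, Bottolo and Rosenthal (2011) search for such loci by linking the regressions through their inclusion probabilities $\omega_k\rho_j$, where $\rho_j$ is the propensity of predictor $j$. Their likelihood is a product over the responses, so every further response adds evidence about $\rho_j$.

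Transcripts, however, share pathways, cell composition and technical artefacts. Any shared influence that is correlated with a marker by chance resembles a hot spot. Richardson *et al.* probe the effect of correlated transcripts in two of their simulations. Behind those experiments lies a general question. If we know nothing about the dependence between responses, how far can more responses make up for too few subjects?

In this paper we answer the question, up to arbitrarily small powers of $n$, for weak i.i.d. effects and polynomially many responses. The $d^{th}$ cumulant of the effects can be detected as if there were $\min(q,n^{d-1})$ independent responses, and no procedure does better in the worst case.

This has three consequences for symmetric spike and slab effects. Unknown dependence does not change the detection exponent while $q\le n$. Beyond $n$ responses, the variance of the effects yields no further evidence. Progress resumes only through cumulants of order $4,6,\ldots$, each of which saturates in turn.

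One construction underlies both bounds. It is a random distribution on $\mathbb R^n$ that absorbs the small cumulants of a hot spot, whatever its direction. Used as an error distribution, it gives the lower bound. Added to the data on purpose, it removes the cumulants that would obstruct the analysis of our test.

## 2. EARLIER WORK

### 2.1. *Hot spots and confounding*

Hierarchical hot spot models include those of Jia and Xu (2007), Richardson *et al.* (2011) and Ruffieux *et al.* (2020). Breitling *et al.* (2008) and Kang *et al.* (2008) showed that correlation between transcripts produces spurious hot spots. A common remedy is to estimate and remove latent factors (Leek and Storey, 2007). Wang *et al.* (2017) give guarantees for such adjustment under a low dimensional factor model. We make no structural assumption of that kind.

### 2.2. *Detection theory*

For independent Gaussian errors, detection boundaries were obtained by Ingster (1997), Donoho and Jin (2004) and Cai *et al.* (2011). Hall and Jin (2010) treat rare effects of size $\sqrt{(\log q)/n}$, in our scaling, under a decaying correlation that is known or can be estimated. They find that correlation helps. Kotekal and Gao (2021) show that known equicorrelation can either help or hurt.

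Our effects are much smaller, and the closest results concern tests for a high dimensional mean. For an error covariance $\Sigma$, the power of sum of squares tests (Bai and Saranadasa, 1996; Chen and Qin, 2010) is governed by $n\sum_k\beta_k^2/\|\Sigma\|_F$. For the worst $\Sigma$, this tends to zero throughout our range. The random projection test of Lopes *et al.* (2011) reaches $E\beta^2\gg n^{-3/2}$ when $q\ge n$, which corresponds to our term $d=2$. To our knowledge, the higher order terms and the matching lower bound are new.

We borrow several tools. Separating a non-Gaussian component by its cumulants is the idea of independent component analysis (Comon, 1994). We use the operator form of the Edgeworth expansion (McCullagh, 1987), and expand its logarithm through the equation of Polchinski (1984). Inequality (13) is the basic estimate of atomic norm denoising (Bhaskar *et al.*, 2013).

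## 3. MODELLING A WEAK HOT SPOT

### 3.1. *The regressions*

For a predictor $x\in\mathbb R^n$ we observe $x$ and
$$y_k=\beta_kx+e_k,\qquad k=1,\ldots,q. \tag{1}$$
Write $Y$ and $\mathcal E$ for the $n\times q$ matrices of responses and errors. The errors contain everything not due to $x$, including hidden factors and the effects of other predictors. Units are chosen so that $|e_k|^2\le n$, where $|\cdot|$ is the Euclidean norm.

The effects $\beta_k$ are i.i.d. with law $\nu$, and the null hypothesis is $\nu=\delta_0$. A spike and slab prior with inclusion probabilities $\omega_k\rho_j$ has this form given $\rho_j$, provided that the slab is common and the $\omega_k$ are i.i.d. and independent of the errors.

### 3.2. *The detection index*

Fix $\alpha,\lambda>0$. We take $q\le n^\alpha$ and effects of order at most $n^{-1/2-\lambda}$; precise conditions are in Section 5. Fix an integer $D\ge\max\{2,(\alpha+1)/\lambda\}$. With $\kappa_d$ the $d^{th}$ cumulant of $\nu$, define
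$$I(\nu)=\max_{1\le d\le D}\ \kappa_d^2\,n^d\min(q,n^{d-1}). \tag{2}$$

A count of parameters suggests the cap $n^{d-1}$. At order $d$, a hot spot adds $\kappa_dx^{\otimes d}$ to the cumulant tensor of a randomly chosen response. This tensor has about $n^d$ entries, whereas the errors have $nq$. Once $q>n^{d-1}$, the errors have enough freedom to imitate any small change in the tensor.

## 4. THE TEST

Fix a margin $\eta\in(0,1]$ and put
$$\zeta=\frac{\eta}{8D^2},\qquad \theta=n^{-\zeta/4},\qquad K_n=e^{\sqrt{\log n}},\qquad \ell=(\log n)^D.$$
Let $m$ be a fixed integer such that $n^{(D+1)^2}\theta^m\le n^{-\alpha-1}$. Write $\phi$ for the standard normal density on $\mathbb R^n$.

### 4.1. *Tensors*

For $2\le d\le D$, take $d$ disjoint blocks of $\lfloor n/d\rfloor$ subjects. If $v^{(i)}$ is the restriction of $v\in\mathbb R^n$ to block $i$, set
$$\Phi_d(v)=v^{(1)}\otimes\cdots\otimes v^{(d)}.$$

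Tensors carry the Frobenius inner product and norm $\|\cdot\|_F$. The injective norm $\|T\|_{\rm inj}$ is the maximum of $\langle T,v_1\otimes\cdots\otimes v_d\rangle$ over unit vectors. The norm $\|T\|_{\rm op}$ is the largest singular value of $T$ arranged as a matrix, with the first $\lfloor d/2\rfloor$ indices labelling the rows. Thus $\|T\|_{\rm inj}\le\|T\|_{\rm op}$.

### 4.2. *The mask*

Let $F$ be a real polynomial on $\mathbb R^n$ and let $\Delta$ be the Laplacian. Define polynomials $U_i[F]$ by the identity
$$e^{-\Delta/2}e^{\tau F}=\exp\Big(\sum_{i\ge1}\tau^iU_i[F]\Big) \tag{3}$$
between formal power series in $\tau$. No convergence is involved, since $e^{-\Delta/2}$ acts on each polynomial as a finite sum.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,4]$ and to zero on $[9,\infty)$. Let $P_F$ be the probability law with density proportional to
$$p_F(z)=\chi(|z|^2/n)\,\phi(z)\exp\Big(\sum_{i=1}^mU_i[F](z)\Big). \tag{4}$$
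It is supported on the ball $|z|\le3\sqrt n$.

Take independent tensors $J_j\in(\mathbb R^n)^{\otimes j}$ with i.i.d. $N(0,1)$ entries, and set
$$F(z)=\theta\sum_{j=1}^Dn^{-(j-1)/2}\langle J_j,z^{\otimes j}\rangle. \tag{5}$$
A *mask* $(z_1,\ldots,z_q)$ is obtained by drawing $F$ once and then drawing the $z_k$ independently from $P_F$.

### 4.3. *Testing scheme*

(i) Independently of the data, draw a mask and i.i.d. vectors $g_k\sim\phi$.

(ii) For each $t\in\{n^{-2i\zeta}:0\le i\le D\}$, each $2\le d\le D$ and each power of two $r\le q$, form
$$T=\sum_{k=1}^r\Phi_d\Big(g_k+\frac{ty_k+z_k}{K_n}\Big).$$

(iii) Let $\widetilde T$ be the Euclidean projection of $T$ on the convex set
$$\mathcal C_d=\{S:\|S\|_{\rm inj}\le K_n^{1/2}n^{d/2}\}.$$

(iv) Reject if $|\langle\widetilde T,\Phi_d(x)\rangle|>\ell\,\|\widetilde T\|_F$ for some $(t,d,r)$.

The test does not use $\nu$. Its *spectral version* has $\|\cdot\|_{\rm op}$ in the definition of $\mathcal C_d$, so that step (iii) clips the singular values of a matrix.

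Step (iii) estimates the tensor of the added Gaussian noise and discards the rest. The effects are independent across responses, so they merge with that noise and survive the projection.

## 5. THEORETICAL JUSTIFICATION

We use the following conditions, in which $C_0$ is a constant.

(C0) $q\le n^\alpha$.

(C1) $\mathcal E$ is a fixed matrix with $|e_k|^2\le n$ for all $k$.

(C2) The $\beta_k$ are i.i.d., independent of $x$, and $(E|\beta_k|^{D+1})^{1/(D+1)}\le C_0n^{-1/2-\lambda}$.

(C3) Either the $x_i$ are independent with mean zero, variance one and $Ee^{x_i^2/C_0}\le2$, or $x$ is uniform on the sphere of radius $\sqrt n$.

Random errors independent of $(x,\beta)$ are covered by conditioning. Condition (C3) holds for standardised genotypes of independent subjects at a marker with a fixed, non-degenerate genotype distribution.

Below, $C$ and $c$ are positive constants that depend only on $\alpha,\lambda,D,\eta,C_0$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

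**Theorem 1.** *Under (C0)–(C3), the following hold uniformly as $n\to\infty$.*

*(i) Under the null hypothesis, and indeed for any $Y$ independent of $x$, the test rejects with probability at most $Ce^{-c\log^2n}$. If $I(\nu)\le n^{-\eta}$, it rejects with probability $o(1)$.*

*(ii) If $I(\nu)\ge n^{\eta}$, the test rejects with probability $1-o(1)$, for every $\mathcal E$.*

*(iii) There is a distribution on matrices satisfying (C1), not depending on $x$ or $\nu$, with the following property. If $\mathcal E$ has this distribution and $I(\nu)\le n^{-\eta}$, then the total variation distance between the laws of $\mathcal E$ and $\mathcal E+x\beta^T$ is $o(1)$, uniformly over fixed $x$ with $|x|^2\le2n$. Hence, for every test, the sum of the two worst-case error probabilities is at least $1-o(1)$.*

*(iv) If $q\le n^2$ and $\nu$ is symmetric, then (i) and (ii) also hold for the spectral version, which can be implemented with polynomially many real arithmetic operations.*

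### 5.1. *Preliminary facts*

Call $x$ *regular* if $|x|^2\le2n$ and, for each $2\le d\le D$, all $d$ blocks satisfy $|x^{(i)}|^2\ge n/(2d)$. Under (C3), $x$ is regular with probability $1-o(1)$. Moreover, for every fixed tensor $S$ and $w>0$,
$$P\big(|\langle S,\Phi_d(x)\rangle|>w\|S\|_F\big)\le Ce^{-cw^{2/d}}. \tag{6}$$

For independent entries, apply the sub-Gaussian bound $\|a\cdot x\|_{L^p}\le C\sqrt p\,|a|$ and Minkowski's inequality to one block at a time. This bounds the $L^p$ norm of $\langle S,\Phi_d(x)\rangle$ by $Cp^{d/2}\|S\|_F$ for $p\ge2$, which gives (6). On the sphere, these moments are at most their Gaussian counterparts, by homogeneity and Jensen's inequality.

We also use the standard net bound. Taking a $1/(2D)$-net of each unit sphere gives a family of at most $e^{Cn}$ unit rank one tensors, over which the maximum of $\langle S,\cdot\rangle$ is at least $\|S\|_{\rm inj}/2$. In particular, $\|J_j\|_{\rm inj}\le C\sqrt n$ for all $j\le D$, with probability at least $1-e^{-n}$. Write $\|U\|_\infty$ for the supremum of $|U|$ on $|z|\le3\sqrt n$. On the same event,
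$$\|F\|_\infty\le C\theta n. \tag{7}$$

### 5.2. *The mask absorbs small cumulants*

Fix a unit vector $u$ and put $\partial=-u\cdot\nabla$. The first lemma says that changing $F$ acts on (4), almost exactly, as a differential operator.

**Lemma 1.** *Let $F$ have degree at most $D$ and satisfy (7). Let $L$ be a univariate polynomial of degree at most $D$ with bounded coefficients and $L(0)=0$. Suppose that $L_u(z)=L(u\cdot z)$ satisfies $\|L_u\|_\infty\le C\theta n$. Put $p_s=p_{F+sL_u}$, $N_s=\int p_s$ and $\delta=n^{-\alpha-1}$. Then, for $0\le s\le1$ and $1\le i\le D+1$,*
$$\Big\|\frac{d^i}{ds^i}p_s-L(\partial)^ip_s\Big\|_1\le C\delta N_s,\qquad N_s=(1+O(\delta))N_0. \tag{8}$$

*Proof.* A real polynomial of degree $k$ bounded by $M$ on a ball of radius $R$ has gradient at most $k^2M/R$ there (Kellogg, 1928). For polynomials of bounded degree, each derivative in a unit direction therefore multiplies $\|\cdot\|_\infty$ by at most $C/\sqrt n$. Hence
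$$\|\Delta U\|_\infty\le C\|U\|_\infty,\qquad \|\nabla U\cdot\nabla V\|_\infty\le \frac Cn\|U\|_\infty\|V\|_\infty.$$

Replace $\Delta$ by $t\Delta$ in (3). The exponent $U$ then solves $dU/dt=-(\Delta U+|\nabla U|^2)/2$. Consequently $U_1(t)=e^{-t\Delta/2}F$ and, for $i\ge2$,
$$U_i(t)=-\frac12\int_0^te^{-(t-t')\Delta/2}\sum_{j=1}^{i-1}\nabla U_j(t')\cdot\nabla U_{i-j}(t')\,dt'.$$
By induction, $U_i$ has degree at most $iD$ and
$$\|U_i[F+sL_u]\|_\infty\le Cn\theta^i,\qquad i\le m,\quad 0\le s\le1. \tag{9}$$
The $U_i[F+sL_u]$ are also polynomials of bounded degree in $s$. So (9) holds for their derivatives in $s$ and in the direction $u$.

Put $W=-|z|^2/2+\sum_{j\le m}\tau^jU_j[F+sL_u]$ and
$$R(\tau,z)=e^{-W}\Big\{\frac{d^i}{ds^i}-\tau^iL(\partial)^i\Big\}e^W.$$
This is a polynomial in $\tau$ and in the derivatives of $W$.

For every polynomial $Q$, Rodrigues' formula gives $\phi\,e^{-\Delta/2}Q=Q(-\nabla)\phi$. If the sum defining $W$ were not truncated, $e^W$ would therefore be a constant multiple of the formal series
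$$\exp\{\tau F(-\nabla)+\tau sL(\partial)\}\,\phi,$$
and $R$ would vanish identically. Truncation does not change coefficients of order at most $m$. Thus $R$ is divisible by $\tau^{m+1}$.

For complex $|\tau|\le1/\theta\le n$, all the derivatives of $W$ that occur are $O(n)$ on the ball, by (9). Each term of $R$ contains at most $iD$ such derivatives and at most one further factor $\tau^i$. Hence $|R|\le Cn^{(D+1)^2}$, with an exponent that does not depend on $m$. The Schwarz lemma yields
$$|R(1,z)|\le Cn^{(D+1)^2}\theta^{m+1}\le C\delta.$$

This controls all terms in (8) except those in which a derivative falls on $\chi$. Those terms are supported on $2\sqrt n\le|z|\le3\sqrt n$, so their integral is at most $n^Ce^{C\theta n}e^{-n/2}$. Since $N_s\ge e^{-C\theta n}/2$ and $\theta\to0$, the first assertion follows.

Finally, $L(0)=0$ implies $\int L(\partial)p_s=0$. The case $i=1$ gives $|dN_s/ds|\le C\delta N_s$, and the second assertion follows. □

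**Lemma 2.** *Assume (C0) and (C2). Fix $K\ge1$ and $x$ with $0<|x|^2\le2n$. Put $u=x/|x|$ and $s_j=\kappa_j|x|^j$. Let $\mathcal M\subseteq\{1,\ldots,D\}$ satisfy*
$$s_j^2n^{j-1}\le C\theta^4\qquad(j\in\mathcal M),$$
*and let $A$ be the maximum of $|s_j|K^{-j}$ over the remaining $j\le D$, or zero if there are none. Then there is a probability density $\gamma$ on $\mathbb R^n$ with the following properties.*

*(a) Let $(z_k)$ be a mask, and let $g_k\sim\phi$, $g_k'\sim\gamma$ and $\beta_k\sim\nu$ be independent of it and of each other. The arrays*
$$(z_k+Kg_k+\beta_kx)_{k\le q}\qquad\text{and}\qquad(z_k+Kg_k')_{k\le q}$$
*are within $O(\theta)$ in total variation.*

*(b) $\gamma\le2\phi$, and $\int\gamma^2/\phi\le1+CA^2$ up to a negligible term.*

*(c) For $2\le d\le D$ with $d\notin\mathcal M$, up to a tensor of negligible norm,*
$$E\Phi_d(g_k')=\{s_dK^{-d}+O(A^2)\}\Phi_d(u).$$

*Proof.* Call a univariate polynomial *graded* if it has bounded degree and its coefficient of $y^j$ is $O(n^{-\lambda j})$ for each $j$. Sums and products of graded polynomials are graded.

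Let $\phi_K$ be the density of $Kg_k$. Since $\|\partial^j\phi_K\|_1\le\sqrt{j!}$, every graded $Q$ satisfies
$$\|Q(\partial)\phi_K\|_1\le C,\qquad\text{and}\qquad \|Q(\partial)\phi_K\|_1\le C\delta\ \text{ if } y^{D+1}\text{ divides }Q. \tag{10}$$
The second bound uses $\lambda D\ge\alpha+1$.

By (C2), the following polynomials are graded:
$$M(y)=\sum_{j=0}^DE\beta^j\,|x|^j\frac{y^j}{j!},\qquad L(y)=\sum_{j\in\mathcal M}s_j\frac{y^j}{j!},\qquad \bar L(y)=\sum_{j\notin\mathcal M}s_j\frac{y^j}{j!}.$$
So is $Q$, the Taylor polynomial of $e^{\bar L}$ of degree $D$. By the definition of cumulants,
$$M\equiv Q\sum_{i=0}^DL^i/i!\pmod{y^{D+1}}. \tag{11}$$

Suppose that $F$ satisfies (7). We have $\|L_u\|_\infty\le C\theta^2\sqrt n$, so Lemma 1 applies. Taylor's formula in $s$ with integral remainder gives
$$p_1=\sum_{i=0}^D\frac{L(\partial)^i}{i!}p_0+L(\partial)^{D+1}R_1+R_2,$$
where $\|R_1\|_1\le CN_0$ and $\|R_2\|_1\le C\delta N_0$. Convolve with $Q(\partial)\phi_K$ and move all derivatives onto $\phi_K$. By (10) and (11),
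$$\Big\|\frac{p_1}{N_1}*Q(\partial)\phi_K-\frac{p_0}{N_0}*M(\partial)\phi_K\Big\|_1\le C\delta. \tag{12}$$

The density of $Kg_k+\beta_kx$ is $E\phi_K(\cdot-\beta_kx)$. By Taylor's formula and translation invariance of the $L^1$ norm, it is within $CE|\beta_k|^{D+1}|x|^{D+1}\le C\delta$ of $M(\partial)\phi_K$.

After rescaling by $K$, the function $Q(\partial)\phi_K$ becomes
$$\gamma_0(g)=\phi(g)\Big\{1+\sum_{j=1}^Dw_jH_j(u\cdot g)\Big\}.$$
Here the $H_j$ are the monic Hermite polynomials, and
$$j!\,w_j=s_jK^{-j}1_{\{j\notin\mathcal M\}}+O(A^2).$$
As $A\le Cn^{-\lambda}$, the expression in braces is $1+o(1)$ on $|u\cdot g|\le\log n$. Let $\gamma$ be the normalised restriction of $\gamma_0$ to this set. Its complement has negligible Gaussian measure. By Cauchy–Schwarz, the restriction changes the total mass and the integrals in (b) and (c) by negligible amounts.

Orthogonality of the $H_j$ now gives (b). For (c), Gaussian integration by parts gives
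$$\int H_j(u\cdot g)\Phi_d(g)\phi(g)\,dg=\frac{d^j}{dt^j}\Big|_{t=0}t^d\,\Phi_d(u)=d!\,1_{\{j=d\}}\Phi_d(u).$$

For (a), sum the errors over the $q$ columns. Given $F$, the first array is within $O(q\delta)=O(1/n)$ of an array of the second form built from $P_{F+L_u}$. In (5), adding $L_u$ translates $J_j$ by
$$\frac{s_jn^{(j-1)/2}}{\theta\,j!}\,u^{\otimes j},\qquad j\in\mathcal M.$$
These translations have norm $O(\theta)$. Thus the laws of $F+L_u$ and $F$ are within $O(\theta)$ in total variation. Since (7) fails with probability at most $e^{-n}$, (a) follows. □

### 5.3. *The Gaussian tensor lies in $\mathcal C_d$*

**Lemma 3.** *Let $S=\sum_{k\le r}\Phi_d(g_k)$ with $g_k$ i.i.d. standard normal. If $r\le n^{d-1}$, then*
$$P(S\notin\mathcal C_d)\le Ce^{-c\sqrt{K_n}}.$$
*The same holds for the spectral version if $r\le n^{\lfloor d/2\rfloor}$.*

*Proof.* For fixed unit vectors $v_i$, the variables $\xi_{ki}=v_i\cdot g_k^{(i)}$ are i.i.d. $N(0,1)$. Given those with $i\ge2$, the sum $\sum_k\prod_i\xi_{ki}$ is centred Gaussian. By Hölder's inequality, its standard deviation is at most $\prod_{i\ge2}\|\xi_{\cdot i}\|_{2d-2}$.

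Each factor is a 1-Lipschitz function of a standard Gaussian vector, with mean at most $Cr^{1/(2d-2)}\le C\sqrt n$. For any fixed $C_1$, Gaussian concentration therefore bounds the sum by a constant times $n^{d/2}$, outside an event of probability $e^{-C_1n}$. The net bound gives $\|S\|_{\rm inj}\le Cn^{d/2}$ with probability at least $1-e^{-n}$. This proves the first claim.

For the second, we use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centred $d_1\times d_2$ matrices $Z_k$ of norm at most $R$, it states that
$$P\Big(\Big\|\sum Z_k\Big\|\ge w\Big)\le(d_1+d_2)\exp\Big(-\frac{w^2}{2\sigma^2+2Rw/3}\Big),$$
where $\sigma^2=\max(\|\sum EZ_kZ_k^T\|,\|\sum EZ_k^TZ_k\|)$.

Condition every block on $|g_k^{(i)}|\le2\sqrt n$, at a cost of $rde^{-n/2}$ in probability. The blocks remain independent and centred, with covariance at most the identity. Thus $R\le Cn^{d/2}$ and $\sigma^2\le Crn^{\lceil d/2\rceil}\le Cn^d$. Take $w=K_n^{1/2}n^{d/2}$ and note that $\sqrt{K_n}/\log n\to\infty$. □

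### 5.4. *Proof of Theorem 1*

**Parts (i) and (iii).** If $Y$ is independent of $x$, so is each $\widetilde T$. There are $O(\log n)$ triples $(t,d,r)$, and $\ell^{2/d}\ge\log^2n$. The bound on the size follows from (6).

Suppose next that $I(\nu)\le Cn^{-\eta}$ and $0<|x|^2\le2n$. Apply Lemma 2 with $\mathcal M=\{j\le D:n^{j-1}\le q\}$, which is allowed because $n^{-\eta}\le\theta^4$. Then $qA^2\le Cn^{-\eta}$. By (b), the $\chi^2$ divergence of $\gamma^{\otimes q}$ from $\phi^{\otimes q}$ tends to zero. By (a), for any $K\ge1$, the arrays
$$(z_k+Kg_k+\beta_kx)_{k\le q}\qquad\text{and}\qquad(z_k+Kg_k)_{k\le q}$$
are within $o(1)$ in total variation.

Use this with $K=K_n$ and effects $t\beta_k$. For each of the $D+1$ values of $t$, the probability of rejection is then within $o(1)$ of its null value. This completes (i).

For (iii), use it with $K=1$ and effects $5\beta_k$, and take $e_k=(z_k+g_k)/5$. Conditioning on $\max_k|g_k|\le2\sqrt n$ enforces (C1) and changes each law by $o(1)$.

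**Part (ii).** We first choose $(t,d,r)$. Put $\bar s_j=\kappa_jt^jn^{j/2}$. Successive values of $t$ change $\bar s_j^2$ by a factor $n^{4j\zeta}$. For each $j$, there is thus at most one $t$ for which
$$\bar s_j^2n^{j-1}\in[n^{-\zeta},n^{\zeta}].$$
Among the $D+1$ values of $t$, choose one for which this happens for no $j\le D$. Set $\mathcal M=\{j:\bar s_j^2n^{j-1}<n^{-\zeta}\}$.

Since $t^{2j}\ge n^{-\eta/2}$, some $j$ satisfies $\bar s_j^2\min(q,n^{j-1})\ge n^{\eta/2}$. This $j$ is not in $\mathcal M$. Let $d$ maximise $|\bar s_j|K_n^{-j}$ over $j\notin\mathcal M$, and call the maximum $\bar A$. Then
$$\bar A^2q\ge n^{\eta/2}K_n^{-2D},\qquad \bar A^2n^{d-1}\ge n^{\zeta}K_n^{-2D},\qquad \bar A\le Cn^{-\lambda}.$$
Recall that $K_n=n^{o(1)}$. It follows that $d\ge2$, and that there is a power of two $r\le\min(q,n^{d-1})$ with
$$\ell^4\le r\bar A^2<2\ell^4.$$
The triple $(t,d,r)$ does not depend on $x$. Write $V=(rn^d)^{1/2}$.

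For regular $x$, apply Lemma 2 with $K=K_n$ and effects $t\beta_k$. Both $A$ and $|s_d|K_n^{-d}$ are within constant factors of $\bar A$. At a cost of $o(1)$ in total variation, we may suppose that
$$T=\sum_{k\le r}\Phi_d\Big(g_k'+\frac{te_k+z_k}{K_n}\Big),$$
where the mask is independent of $(x,g')$ and, given $x$, the $g_k'$ are i.i.d. with density $\gamma$. For irregular $x$ take $\gamma=\phi$. Call this joint law $P_1$. Let $P_0$ be the corresponding law with $\gamma=\phi$ for every $x$, and put $S=\sum_{k\le r}\Phi_d(g_k')$.

*The projection recovers $S$.* Let $G$ be the event that $S\in\mathcal C_d$ and $\max_{k\le r}|g_k'|\le2\sqrt n$. We always have $|te_k+z_k|\le4\sqrt n$. On $G$, changing one factor at a time writes $T-S$ as a sum of $rd$ rank one tensors, each of norm at most $Cn^{d/2}/K_n$.

Since $\widetilde T$ is the projection of $T$ on a convex set containing $S$,
$$\|\widetilde T-S\|_F^2\le\langle T-S,\widetilde T-S\rangle\le\frac{Crn^{d/2}}{K_n}\|\widetilde T-S\|_{\rm inj}\le\frac{CV^2}{\sqrt{K_n}}. \tag{13}$$

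*The remaining error is small in the direction $\Phi_d(x)$.* Let $B$ be the event that $G$ fails or that $|\langle\widetilde T-S,\Phi_d(x)\rangle|>V$. Under $P_0$, the pair $(\widetilde T-S,1_G)$ is independent of $x$. By Lemma 3, (6) and (13),
$$P_0(B)\le C\exp\{-cK_n^{1/(2D)}\}.$$

The event $B$ involves only the first $r$ of the $g_k'$. By Lemma 2(b), their likelihood ratio has second moment at most $e^{C\ell^4}$ under $P_0$. Now $K_n^{1/(2D)}$ exceeds every power of $\log n$. Cauchy–Schwarz therefore gives
$$P_1(B)\le\{e^{C\ell^4}P_0(B)\}^{1/2}\to0. \tag{14}$$

*The tensor $S$ carries the signal.* Fix a regular $x$ and work under $P_1$. By Lemma 2(c), and since $\bar A\ge q^{-1/2}$ dominates negligible terms,
$$|E\langle S,\Phi_d(x)\rangle|\ge cr\bar An^{d/2}\ge c\ell^2V.$$
Since $\gamma\le2\phi$, we also have
$$\operatorname{Var}\langle S,\Phi_d(x)\rangle\le CV^2,\qquad E\|S\|_F^2\le2rn^d+Cr^2\bar A^2\le CV^2.$$

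Combine Chebyshev's and Markov's inequalities with (13) and (14). With probability $1-o(1)$,
$$|\langle\widetilde T,\Phi_d(x)\rangle|\ge c\ell^2V\qquad\text{and}\qquad \ell\|\widetilde T\|_F\le2\ell^{3/2}V.$$
The test therefore rejects.

**Part (iv).** The proof of (i) did not use the form of $\mathcal C_d$. If $\nu$ is symmetric, the order $d$ chosen above is even. If also $q\le n^2$, then $r\le\min(q,n^{d-1})\le n^{d/2}$. The spectral part of Lemma 3 applies. Inequality (13) still holds because $\|\cdot\|_{\rm inj}\le\|\cdot\|_{\rm op}$, so (ii) follows as before.

All tensors and polynomials involved have polynomially many coefficients, and the $U_i$ are computed by the recursion in Lemma 1. It remains to draw the mask. On (7), inequality (9) and Kellogg's inequality show that $\sum_{i\le m}U_i[F]$ has Hessian of operator norm $O(\theta)$ on the ball. The restriction of $P_F$ to $|z|\le2\sqrt n$ is therefore log-concave. It carries all but $e^{-cn}$ of the mass, and its log density varies by $O(n)$.

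Such a law can be sampled to total variation accuracy $1/(nq)$ in polynomial time (Lovász and Vempala, 2006). We stop the sampler at that time bound, using a zero mask if it has not finished. These changes alter rejection probabilities by $o(1)$. They leave the bound on the size intact, because the mask is still independent of $x$. □

## 6. RESULTS FOR PARTICULAR MODELS

### 6.1. *Fixed predictor and Gaussian errors*

The same threshold holds in classical multivariate regression. In particular, the lower bound does not rely on unusual error distributions.

**Theorem 2.** *Assume (C0) and (C2), and fix $\eta\in(0,1]$. Let $x$ be fixed with $|x|^2=n$. Let the rows of $\mathcal E$ be i.i.d. $N_q(0,\Sigma)$, independent of the effects, where $\Sigma$ is unknown and $\Sigma_{kk}\le1$.*

*There is a test with negligible size whose power tends to one, uniformly in $\Sigma$, whenever $I(\nu)\ge n^\eta$. It can be run in polynomial time if $q\le n^2$ and $\nu$ is symmetric. If $I(\nu)\le n^{-\eta}$, the sum of the two worst-case error probabilities of every test is at least $1-o(1)$.*

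*Proof.* Draw a uniformly distributed orthogonal matrix $O$. Then $Ox$ satisfies (C3), and $O\mathcal E$ is independent of $O$. The matrix $O\mathcal E/2$ satisfies (C1) with probability $1-o(1)$. Halving the effects changes $I$ by a bounded factor. So the test of Theorem 1, with margin $\eta/2$, applies to $(Ox,OY/2)$.

For the lower bound, let $Z$ be the $2n\times q$ error matrix given by Theorem 1(iii) for $2n$ subjects and margin $\eta/2$. Doubling $n$ also changes $I$ by a bounded factor. Let $W$ be an independent $n\times2n$ standard Gaussian matrix, and put $\mathcal E=WZ/\sqrt{2n}$. Given $Z$, its rows are i.i.d. Gaussian with covariance $\Sigma=Z^TZ/(2n)$, and $\Sigma_{kk}\le1$.

Set $\tilde x=\sqrt{2n}\,W^T(WW^T)^{-1}x$. Then
$$Y=W(Z+\tilde x\beta^T)/\sqrt{2n}.$$
By the inverse Wishart identity, $|\tilde x|^2$ has the law of $2n^2/\chi^2_{n+1}$. It is therefore at most $4n$ with probability $1-o(1)$. Given such a $W$, Theorem 1(iii) shows that $Z+\tilde x\beta^T$ and $Z$ are within $o(1)$ in total variation. The same then holds for the two mixture laws of $Y$. □

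### 6.2. *Spike and slab effects*

Let $q=\lfloor n^\alpha\rfloor$. Let $\beta_k=n^{-a}\xi_k$ with probability $n^{-b}$, and $\beta_k=0$ otherwise. Here $a>1/2$ and $b>0$, and the slab $\xi_k$ has a fixed symmetric non-degenerate law with all moments finite. Define
$$a^*(\alpha,b)=\frac12+\sup_{d=2,4,6,\ldots}\frac{\min(\alpha,d-1)-2b}{2d}. \tag{15}$$

**Corollary 1.** *In the setting of either theorem, uniformly consistent detection is possible if $a<a^*(\alpha,b)$. If $a>a^*(\alpha,b)$, no test is asymptotically better than guessing in the worst case.*

*Proof.* Take $\lambda=a-1/2$. Odd cumulants vanish, and $\kappa_d\sim n^{-b-ad}E\xi^d$ for even $d$. The corresponding term of (2) has exponent
$$\min(\alpha,d-1)-2b-d(2a-1).$$
This is negative for $d>D$. It is positive for some even $d\le D$ if $a<a^*$, and negative for all of them if $a>a^*$. Apply the theorems with a small enough $\eta$. □

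For $b<1/2$, the boundary begins as follows.

| Range of $\alpha$ | Order used | $a^*-1/2$ |
|---|---|---|
| $2b\le\alpha\le1$ | 2 | $(\alpha-2b)/4$ |
| $1\le\alpha\le2-2b$ | 2 | $(1-2b)/4$ |
| $2-2b\le\alpha\le3$ | 4 | $(\alpha-2b)/8$ |
| $3\le\alpha\le9/2-b$ | 4 | $(3-2b)/8$ |
| $9/2-b\le\alpha\le5$ | 6 | $(\alpha-2b)/12$ |

Rises and plateaus alternate indefinitely. For every $b$ we have $a^*<1$, and $a^*\to1$ as $\alpha\to\infty$.

For comparison, suppose that the errors are i.i.d. $N(0,1)$. The statistic $\sum_k(x\cdot y_k)^2/|x|^2$ has mean $q+q|x|^2E\beta^2$ and standard deviation $O(\sqrt q)$. It detects the hot spot whenever $a<1/2+(\alpha-2b)/4$. This agrees with (15) for $2b\le\alpha\le1$, and is strictly better when $\alpha>\max(1,2b)$.

Dense Gaussian effects behave differently. If $\nu=N(0,n^{-2a})$, only $\kappa_2$ is non-zero, and the boundary stays at $a=3/4$ for every $\alpha\ge1$. With enough responses, a sparse hot spot is therefore easier to detect than a dense Gaussian one with the same slab.

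### 6.3. *Many markers*

Consider $y_k=\sum_{j\le p}\beta_{kj}x_j+\epsilon_k$, with $p$ and $q$ at most $n^\alpha$. Suppose that the $x_j$ are independent and satisfy (C3). Let the $\beta_{kj}\sim\nu_j$ be independent of each other and of the markers, and let $(\epsilon_k)$ be independent of both. This includes the column effect model of Richardson *et al.* (2011), given its inclusion probabilities, when independent slabs on a common scale replace the $g$-prior.

**Corollary 2.** *Apply the test to every marker. The probability of declaring any marker with $\nu_j=\delta_0$ is negligible. Suppose that $\nu_j$ satisfies (C2), and that $\max_k|y_k-\beta_{kj}x_j|^2\le n$ with probability $1-o(1)$. Then marker $j$ is declared with probability $1-o(1)$ if $I(\nu_j)\ge n^\eta$, and with probability $o(1)$ if $I(\nu_j)\le n^{-\eta}$.*

*Proof.* A null marker is independent of $Y$, so Theorem 1(i) and a union bound give the first claim. For the others, condition on the vectors $y_k-\beta_{kj}x_j$ and apply Theorem 1. □

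## 7. DISCUSSION

For weak i.i.d. effects, we have found the exponent at which strength can be borrowed across responses of unknown dependence. The lower bound applies to every procedure, including any posterior rule for hot spots. Between (15) and the boundary for independent errors, a rule that keeps its power under all error structures must declare false hot spots under some of them. The upper bound shows that much can still be gained, and that beyond $n$ responses the gain comes from the non-Gaussian shape of the effects. This supports spike and slab models for hot spots, provided that residual dependence is allowed for.

The results have limits. They determine exponents, and the tuning of the test was chosen for the proof, not for use at realistic sample sizes. The effects must share one law, be independent of the errors, and be measured against a known bound on the error scale. We have not treated effects that are aligned with the dependence structure, or the separation of linked markers.

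The main open question is computational. Our general test projects on an injective norm ball, for which we have no efficient algorithm. Its spectral version is shown to be optimal only for symmetric effects and $q\le n^2$. We do not know whether the rest of the staircase can be reached in polynomial time.
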